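# Finding a Good Arm without a Reward Model: The Price Is $\log^{3/2}T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Cheung (2026) determine the sample complexity of 1-identification up to logarithmic factors for Gaussian rewards. For other rewards, the gaps between means can overstate the complexity polynomially. We assume only that the arms are ordered in likelihood ratio, and we compete with an oracle that knows every reward distribution up to relabeling and makes $T$ pulls in expectation. A single knockout tournament, which sees only the ranks of the rewards, matches every such oracle. For every instance and every $m$, it returns one of the $m$ best arms with at least $1-\varepsilon$ times the oracle's probability. It uses $O(T\log^{3/2}T)$ pulls, with a polylogarithmic dependence on $1/\varepsilon$ and none on the number of arms. We prove that every algorithm must lose the factor $\log^{3/2}T$. The same factor is the exact order of the price of adaptation for 1-identification on ordered instances with bounded rewards.

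## 1 Introduction

### 1.1 Model & Problem Formulation

An instance is a tuple $\nu=(P_1,\dots,P_K)$ of distributions on $\mathbb R$. Each pull of arm $a$ gives an independent reward from $P_a$, whose mean is written $\mu_a$ when it exists. In *1-identification*, the learner is given a threshold $\mu_0$. It must output a qualified arm, meaning one with $\mu_a\ge\mu_0$, or output None if there is no such arm. The problem combines the search for a promising arm with its verification.

**Online model and algorithms.** The arms are presented under a hidden, uniformly random relabeling. An algorithm pulls arms adaptively, may randomize, and stops after $\tau$ pulls, of which $N_a$ go to arm $a$. An *oracle with budget $T$* is any algorithm that is designed for $\nu$, satisfies $\mathbb E\tau\le T$, and outputs an arm. It knows everything except the relabeling. If $p$ is the law of the output, we write $p[m]=\sum_{a\le m}p(a)$.

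**Instance classes.** No parametric form or moment condition is imposed.

**Definition 1.** An instance is *ordered* if its arms have densities $f_a$, with respect to a common measure, such that $f_a(x)f_b(y)\ge f_a(y)f_b(x)$ whenever $a<b$ and $x>y$.

In an ordered instance, $P_a$ is stochastically larger than $P_b$ for $a<b$. Examples include natural exponential families, shifts of an unknown log-concave density, and proportional hazards models with an unknown continuous baseline. An unknown nondecreasing transformation of the rewards preserves the order.

**PAC guarantees.** For 1-identification we take rewards in $[0,1]$. An instance is *positive* if $\max_a\mu_a>\mu_0$ and *negative* if $\max_a\mu_a<\mu_0$.

**Definition 2.** An algorithm is *$\delta$-PAC* if it stops with a correct answer with probability at least $1-\delta$ on every positive or negative instance, ordered or not. We write $T^*=T^*(\nu,\delta)$ for the infimum of $\mathbb E_\nu\tau$ over these algorithms.

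**Objective.** We seek one algorithm that does as well as every oracle on every ordered instance, with the smallest possible increase in budget.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $h(a,b)=h(P_a,P_b)$. Recall that $h^2\le2\,\mathrm{TV}\le2$.

### 1.2 Literature Review

Degenne and Koolen (2019) solve 1-identification in exponential families as $\delta\to0$, a limit in which the cost of search is negligible. Katz-Samuels and Jamieson (2020) show that search becomes cheaper when many arms are good. Zhao et al. (2023) bound the error of Sequential Halving at all accuracies simultaneously. Li and Cheung (2026) match upper and lower bounds for 1-identification up to polylogarithmic factors.

| Work | Rewards | Nature of the optimality guarantee |
|---|---|---|
| Degenne and Koolen (2019) | known exponential family | exact as $\delta\to0$ |
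| Katz-Samuels and Jamieson (2020); Zhao et al. (2023) | sub-Gaussian | polylogarithmic, on some Gaussian instances |
| Li and Cheung (2026) | sub-Gaussian | polylogarithmic, on all Gaussian instances, for small $\delta$ |
| This work | unknown, ordered | tight factor $\log^{3/2}T$, on all ordered instances |

The earlier non-asymptotic bounds depend on the instance only through its means, which can lose a polynomial factor. Let $\mu_0=1/2$, and let the rewards be uniform on intervals of length $1/2$. Center $m$ of these at $1/2+\Delta$ and the others at $1/2-\Delta$. The upper bound of Li and Cheung is at least of order $K/(m\Delta^2)$. However, any reward above $3/4-\Delta$ points to a qualified arm, so
$$T^*=O\big(K/(m\Delta)+\Delta^{-2}\log(1/\delta)\big).$$

In general, the useful information may lie in the center of the distribution, in either tail, or on many scales at once. The oracle knows where it lies and the learner does not.

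### 1.3 Main Contribution

Our first result bounds the cost of this ignorance from below.

**Theorem 1.** There is $c>0$ such that the following holds for all large integers $T$. Consider any algorithm for $K=T$ arms that makes at most $cT\log^{3/2}T$ pulls. There are an ordered instance with rewards in $[0,1]$ and an index $m$ such that the algorithm's output law has $q[m]\le0.1$, while some oracle with budget $T$ has $p[m]\ge0.9$.

Our main result is that *Rank Knockout* (Algorithm 1) attains this order, for the entire distribution of the output.

**Theorem 2.** Let $T\ge1$, $\varepsilon\in(0,1/2]$ and $\lambda=\log(8/\varepsilon)$. Algorithm 1 makes at most $CT\lambda^2\log^{3/2}(T\lambda)$ pulls. On any ordered instance, let $q^*$ be its output law, and let $p$ be that of any oracle with budget $T$. Then
$$q^*[m]\ \ge\ (1-\varepsilon)\,p[m]\qquad\text{for all }m\in[K].$$

The oracle may be chosen separately for each $m$. One run therefore competes at once for finding the best arm, an arm within any tolerance of the best, and an arm above any threshold. If the means lie in $[0,1]$, its simple regret exceeds that of every oracle by at most $\varepsilon$.

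**Theorem 3.** Let $\mu_0\in(0,1)$ and $\delta\le10^{-8}$.

(a) There is a $\delta$-PAC algorithm with $\mathbb E\tau\le C_{\mu_0}T^*\log^{3/2}(2+T^*)$ on every ordered positive instance and every negative instance. The constant depends only on $\mu_0$.

(b) Let $\mu_0=1/2$, and let $T$ be large enough in terms of $\delta$. Every $\delta$-PAC algorithm has $\mathbb E\tau\ge cT\log^{3/2}T$ on some ordered positive instance with $T^*\le CT$.

Two features of Theorem 2 are necessary (Appendix A.4). One cannot take $\varepsilon=0$. Also, if the likelihood ratio order is weakened to stochastic order, no finite budget suffices, even for $K=2$ and $T=1$.

### 1.4 Literature Review on Other Related Works

For Gaussian best-arm identification at fixed confidence, Aronow et al. (2026) and Yao et al. (2026) determine the instance-wise complexity up to constants. Barrier et al. (2023) study asymptotic error exponents in nonparametric models. Gupta and Miescke (1984) prove that keeping the empirical leaders is optimal among procedures with prescribed stage sizes in a log-concave exponential family.

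Several of our ingredients have precedents.

- Tournaments with lengthening matches appear in Feige et al. (1994). Halving the field while doubling the sample size is the schedule of Karnin et al. (2013).
- Exchanging two arms and truncating the run is the lower bound device of Simchowitz et al. (2017). Using it to constrain the output probabilities is the idea of Li and Cheung (2026).
- A logarithmic price for an unknown depth of search appears in Luby et al. (1993) and Carpentier and Locatelli (2016).
- A square root of a logarithm arises in Gaussian testing against a monotone cone (Wei et al., 2019). Our sparse random perturbations are in the spirit of their lower bound. Theorem 1 shows that this price and the previous one multiply.
- Threshold and interval statistics preserve Hellinger distance up to logarithms in Pensia et al. (2024) and Compton and Valiant (2025).

## 2 Lower Bounds of the Sample Complexity

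To compete with all oracles, we need constraints that hold for each of them. The next two lemmas do not require an ordered instance. In both, $p$ is the output law of an oracle with budget $T$. Define
$$\mathcal H(a)=\sum_{b=1}^K\min\{T,\,h^{-2}(a,b)\}.$$

**Lemma 4.** Every arm satisfies $p(a)\,\mathcal H(a)\le74\,T$.

This is a distribution-free counterpart of constraint (C5) of Li and Cheung (2026), without its factor $1+\log(1/p(a))$. It determines $p$ only up to constants, so nearly identical arms need a finer bound.

Call a pair $(a,b)$ *$e$-close* if there are distributions $P',Q'$ with
$$T\,\mathrm{TV}(P_a,P')\le e,\qquad T\,\mathrm{TV}(P_b,Q')\le e,\qquad \sqrt T\,h(P',Q')\le e.$$

**Lemma 5.** Let $I=G\sqcup B$ be a set of arms in which all pairs have $Th^2\le1$. Suppose that each $(a,b)\in G\times B$ is $e(a,b)$-close, with $e(a,b)\le1$. Then
$$p(G)\le\frac{|G|}{|I|}\,p(I)+\frac{C}{|I|^2}\sum_{(a,b)\in G\times B}e(a,b).$$

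*Sketch Proof of Theorem 1.* Bad arms are uniform. Good arms are perturbed on about $\sqrt{\log T}$ tail scales, chosen at random from about $\log T$. For a parameter $t$, the oracle recognizes a good arm after $t/\sqrt{\log T}$ pulls, whereas the learner needs about $t$. We set the fraction of good arms so that the oracle's total cost is $T$. There are about $\log T$ dyadic choices of $t$, and a fourth moment bound shows that each requires a separate part of the learner's budget. Appendix A gives the full proofs for this section.

## 3 Algorithm Design for the Upper Bound of the Sample Complexity

Let $n$ be a power of two and put $L=L(n)=1+\log_2n$. A *game of size $n$* between entrants $a$ and $b$ consists of $2n$ fresh pulls, each allotted to one of the two by a fair coin. Equal rewards are ordered by independent uniform tags. For $k\in\{1,2,4,\dots,n\}$, let
$$Z_k=\frac{\#\{\text{rewards of }a\text{ among the }k\text{ largest}\}-\#\{\text{rewards of }a\text{ among the }k\text{ smallest}\}}{\sqrt k}.$$
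Sums over $k$ always run over these $L$ values. There are two ways to decide a game.

- In a *quadratic game*, $a$ wins if $\sum_kZ_k|Z_k|>0$. A tie is settled by a fair coin.
- In a *linear game*, $a$ wins if $\sum_kZ_k+\sqrt{6L}\,\zeta>0$, where $\zeta$ is an independent standard normal variable.

Exchanging the entrants negates each $Z_k$, and raising a reward of $a$ never lowers $Z_k$. Hence, on an ordered instance, the probability $W(a,b)$ that $a$ beats $b$ satisfies
$$W(a,b)+W(b,a)=1,\qquad W(a,b)\text{ is nonincreasing in the index }a.\tag{1}$$
The same holds for a majority of independent games.

In the next three lemmas the instance is ordered, $a\le b$, and $y=\big(\sum_k(\mathbb EZ_k)^2\big)^{1/2}$. They are proved in Appendix C.

**Lemma 6.** Each $\mathbb EZ_k$ is nonnegative. There are $P',Q'$ with $\mathrm{TV}(P_a,P')\le10y/n$, $\mathrm{TV}(P_b,Q')\le10y/n$ and $h^2(P',Q')\le Cy^2/n$. In particular, $nh^2(a,b)\le C(y^2+y)$.

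**Lemma 7.** In a quadratic game, $W(b,a)\le C_1\sqrt L/(nh^2(a,b))$ for an absolute constant $C_1$.

**Lemma 8.** In a linear game, $2W(a,b)-1\ge c\min\{1,y/\sqrt L\}$.

The algorithm uses a large absolute constant $A$, fixed in Appendix B.2.

> **Algorithm 1: Rank Knockout.** Input: $T$, $\varepsilon$.
>
> 1. Set $\ell=2\lceil\log_2(8/\varepsilon)\rceil$, $R_0=\lceil\log_2(AT)\rceil$, $R_1=R_0+20$ and $R=R_1+\lceil\log_2(6\ell)\rceil$.
> 2. Fill a knockout bracket with $2^{R+1}$ arms, drawn uniformly with replacement.
> 3. In round $r=0,\dots,R-1$, each pair plays $2\ell-1$ quadratic games, and the majority winner advances. The game size $n_r$ is the least power of two with $n_r\ge8C_12^r\sqrt{L(n_r)}$.
> 4. The two finalists play one linear game. Its size is the least power of two with $n\ge AT\,L(n)$. Output the winner.

Let $q_r$ be the law of an entrant that has survived $r$ rounds.

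**Lemma 9.** On an ordered instance, $q_R(a)$ is nonincreasing in $a$. Moreover, there are arms $j\le j'$ with $h^2(j,j')\le4/(AT)$ such that:

1. $q_R[m]\ge2p[m]$ for every $m<j$ and every oracle with budget $T$;
2. $q_R[j']\ge1-\varepsilon/8$.

*Sketch Proof of Theorem 2.* Lemma 9 settles the cases $m<j$ and $m\ge j'$. The arms between $j$ and $j'$ are nearly identical. Among them, Lemma 5 bounds the oracle's advantage over a uniform choice, and Lemmas 6 and 8 show that the final game recovers this advantage. Appendix B gives the full proofs of Lemma 9 and Theorems 2 and 3.

## 4 Conclusion

On ordered instances, knowing every reward distribution is worth a factor $\Theta(\log^{3/2}T)$ in the worst case, both for search and for 1-identification. We have not optimized the constants. The best dependence on $\varepsilon$, and the price for a fixed number of arms, remain open.

## A Proof of Lower Bounds

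### A.1 Proof of Lemma 4

Fix $a\ne b$ and an integer $t\ge1$, and write $h=h(a,b)$. Interrupt the run once the pair has been pulled $t$ times. Let $M=M_a+M_b=\min\{N_a+N_b,t\}$ count these pulls.

Let $\mathbb P$ be the law of the interrupted run, and let $\mathbb Q$ be its law when $P_a$ and $P_b$ are exchanged. Since the relabeling is uniform, $\mathbb Q$ is also obtained from $\mathbb P$ by exchanging the names $a$ and $b$.

Condition on the relabeling, the random seed and the reward sequences of the other arms. Let $\alpha_s$ be the affinity $\int\sqrt{d\mathbb P\,d\mathbb Q}$ of the first $s$ draws from the pair. Then
$$\alpha_s-\alpha_{s+1}=\frac{h^2}{2}\int_{M>s}\sqrt{d\mathbb P\,d\mathbb Q}\le\frac{h^2}{4}\big(\mathbb P(M>s)+\mathbb Q(M>s)\big).$$
Summing over $s$ and removing the conditioning gives $h^2(\mathbb P,\mathbb Q)\le h^2\,\mathbb EM$.

Let $\Gamma_a$ be a $[0,1]$-valued function of the interrupted run, and let $\Gamma_b$ be the same function with the names exchanged. The triangle inequality in $L^2$ gives
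$$\big|\sqrt{\mathbb E\Gamma_a}-\sqrt{\mathbb E\Gamma_b}\big|\le h\sqrt{\mathbb EM}.\tag{2}$$

With $\Gamma_a=M_a/t$, this yields $\mathbb EM_a\le2\mathbb EM_b+2th^2\mathbb EM$. If $t=1$, then $\mathbb EM_a=\mathbb EM_b$, because the first pull of the pair precedes all its rewards. Therefore
$$t=1\ \text{ or }\ th^2\le\tfrac18\quad\Longrightarrow\quad\mathbb E\min\{N_a+N_b,t\}\le4\,\mathbb E\min\{N_b,t\}.\tag{3}$$

From now on, $\Gamma_a$ is the indicator that $N_a+N_b<t$ and the output is $a$. Then
$$0\le p(a)-\mathbb E\Gamma_a\le\mathbb EM/t.\tag{4}$$
For $h>0$, take $t=\max\{1,\lfloor1/(8h^2)\rfloor\}\ge1/(16h^2)$. By (2)–(4),
$$p(a)\le2p(b)+18h^2\,\mathbb EM\le2p(b)+72h^2\,\mathbb EN_b.$$
The bound on $p(a)$ also holds if $h=0$ or $b=a$, since then $p(a)=p(b)$. Multiply it by $\min\{T,h^{-2}\}$ and sum over $b$. ∎

### A.2 Proof of Lemma 5

We have $p(G)-\frac{|G|}{|I|}p(I)=\frac1{|I|}\sum_{G\times B}(p(a)-p(b))$. It therefore suffices to show that
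$$\sum_{G\times B}|p(a)-p(b)|\le\frac C{|I|}\sum_{G\times B}e(a,b).$$
This claim is symmetric in $G$ and $B$, so assume $|B|\ge|I|/2$. Lemma 4 gives $p(a)\le74/|I|$ for $a\in I$. The triangle inequality gives $Th^2(a,b)\le15e(a,b)$.

Let $\bar e(a)$ be the average of $e(a,\cdot)$ over $B$. Fix $(a,b)$, and put $e=e(a,b)$ and $w=e+2\bar e(a)$. If $w=0$, then $p(a)=p(b)$. Otherwise take
$$t=\max\{1,\lfloor T/(120w)\rfloor\}\ge T/(240w).$$

At least $|I|/4$ arms $b'\in B$ have $e(a,b')\le2\bar e(a)$, and one of them has $\mathbb EN_{b'}\le4T/|I|$. Applying (3) to the pairs $\{a,b\}$ and $\{a,b'\}$ gives
$$\mathbb EM\le4\,\mathbb E\min\{N_a,t\}\le16\,\mathbb EN_{b'}\le64T/|I|.$$

Run the same oracle with $P',Q'$ in place of $P_a,P_b$, and write $\mathbb E'$ for this run. Couple the draws one at a time. The two interrupted runs differ with probability at most $(e/T)\mathbb EM\le64e/|I|$. Since $te/T\le1$, we get $\mathbb E'M\le2\mathbb EM$. Also, $\mathbb E'\Gamma_a$ and $\mathbb E'\Gamma_b$ are at most $138/|I|$.

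Inequality (2) for the modified run now gives
$$|\mathbb E'\Gamma_a-\mathbb E'\Gamma_b|\le2\sqrt{\frac{138}{|I|}}\cdot\frac e{\sqrt T}\cdot\sqrt{\frac{128T}{|I|}}\le\frac{Ce}{|I|}.$$
The coupling and (4) then yield $|p(a)-p(b)|\le Cw/|I|$. Finally, the sum of $w$ over all pairs equals $3\sum e(a,b)$. ∎

### A.3 Proof of Theorem 1

Suppose that the algorithm makes at most $N=cT\log^{3/2}T$ pulls.

**The instances.** Let $d=\lfloor0.1\log_2T\rfloor$ and $\alpha=d^{-1/2}$. Let $t\in[T^{0.2},T^{0.3}]$ be a power of two, chosen below. Let $Q$ be uniform on $(0,1)$. For $i\in[d]$, put
$$e_i(x)=2^{i/2}\big(\mathbf 1\{x>1-2^{-i}\}-2^{-i}\big),\qquad g_i=1+e_i/\sqrt t.$$
Under $Q$, the $e_i$ are centered, have variance at least $1/2$, and satisfy $0\le\mathbb Ee_ie_{i'}\le2^{-|i-i'|/2}$. Their covariance matrix thus has norm at most $6$.

For $\omega\subset[d]$, let $P_\omega$ have density $f_\omega\propto\prod_{i\in\omega}g_i$. This density is nondecreasing. For large $T$ it lies in $[1/2,2]$, since $\sum_i\|e_i\|_\infty/\sqrt t\le4T^{-0.05}$. Nondecreasing functions are positively correlated, so the normalizing constant is at least one. Hence
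$$f_\omega\le\prod_{i\in\omega}g_i.\tag{5}$$

Up to an additive constant, $\log f_\omega=\sum_{i\in\omega}\gamma_ie_i/\sqrt t$ with $\gamma_i\in[1/2,2]$. The logarithm is bi-Lipschitz on $[1/2,2]$. So both $\mathrm{Var}_Qf_\omega$ and $h^2(P_\omega,Q)$ are within constant factors of $|\omega|/t$.

Include each $i$ in $\omega$ independently with probability $\alpha$. Make each arm *good* independently with probability
$$\pi=C_0\,t/(T\sqrt d)\le T^{-0.6},$$
where $C_0$ is a constant fixed next. Good arms have law $P_\omega$, and the others have law $Q$. Given $\omega$ and the number $m$ of good arms, this is a randomly relabeled ordered instance. With probability $1-o(1)$ it is *typical*, meaning that $|\omega|\ge\sqrt d/2$ and $m\ge K\pi/2$.

**The oracle.** On a typical instance, a likelihood ratio test on $O(t/\sqrt d)$ pulls classifies an arm with error at most $0.1$. The oracle draws a random arm and repeats this test, counting $+1$ for "good" and $-1$ for "bad". It draws a new arm when the count reaches $-1$. It outputs the current arm when the count reaches $H=\lceil\log_2(1/\pi)\rceil$.

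By gambler's ruin, a good arm is output with probability at least $8/9$ and takes $O(H)$ tests in expectation. A bad arm is output with probability at most $9^{-H}\le\pi^3$ and takes $O(1)$ tests in expectation. The oracle therefore errs with probability $o(1)$, and its expected number of pulls is $O(t/(\pi\sqrt d))=O(T/C_0)$. Fix $C_0$ so that this is at most $T$.

**Few arms are flagged.** Let $\mathbb E_0$ refer to the algorithm's run when every arm has law $Q$. For a fixed arm $a$, let $\Lambda_i(s)$ be the product of $g_i$ over its first $s$ rewards. Define the martingale
$$M(s)=\alpha\Big(\Lambda_1(s)-1,\ \dots,\ \Lambda_d(s)-1,\ \sum_i(\Lambda_i(s)-1)\Big)\in\mathbb R^{d+1}.$$
The arm is *flagged* if the run reaches a pull $s$ with $\|M(s)\|\ge1$ or $s=t$. Let $\tau_a$ be the first such $s$, or $N_a$ if there is none. This is a stopping time given the seed and the other arms' rewards.

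Before $\tau_a$ we have $\alpha\|\Lambda\|\le2$. The next increment $D$ of $M$ therefore has conditional second moment at most $28/t$, and $\|D\|^2\le16T^{-0.1}$. In particular, $\|M(\tau_a)\|\le2$.

Put $x=\mathbb E_0\|M(\tau_a)\|^4$. Sum the inequality
$$\|M+D\|^4\le\|M\|^4+4\|M\|^2\langle M,D\rangle+8\|M\|^2\|D\|^2+3\|D\|^4$$
over the steps. Since $\|M\|^2$ is a submartingale,
$$\mathbb E_0\sum_{s<\tau_a}\|M(s)\|^2\le\mathbb E_0\big[\tau_a\|M(\tau_a)\|^2\big]\le\sqrt{x\,\mathbb E_0\tau_a^2}.$$
We obtain $x\le C\sqrt{x\,\mathbb E_0\tau_a^2}/t+CT^{-0.1}\mathbb E_0\tau_a/t$. Consequently,
$$\mathbb P_0(a\text{ flagged})\le x+\mathbb P_0(\tau_a=t)\le\frac Ct\,\mathbb E_0\big[\min\{t,N_a^2/t\}+T^{-0.1}N_a\big].$$

The law of $N_a$ under $\mathbb E_0$ does not depend on $t$. The sum of $\min\{t,N_a^2/t\}$ over all powers of two is at most $4N_a$. There are at least $d/2$ admissible values of $t$, so we can choose one with
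$$\sum_a\mathbb P_0(a\text{ flagged})\le CN/(td).\tag{6}$$

**Change of measure.** Call an arm *exposed* if it is flagged or is the output. Let $U_a$ indicate that $a$ is not exposed. Let $Y_a$ be the product of $f_\omega$ over the first $\tau_a$ rewards of arm $a$. Summing the likelihood ratios over all possible sets of good arms gives
$$\rho:=\mathbb P(\text{no exposed arm is good})=\mathbb E_\omega\mathbb E_0\prod_a\big(1+\pi(Y_aU_a-1)\big).$$

We use three facts about $Y_a$:

- Optional stopping gives $\mathbb E_0Y_a=1$.
- By (5), $\mathbb E_\omega Y_a\le\prod_i(1-\alpha+\alpha\Lambda_i(\tau_a))\le e^{\|M(\tau_a)\|}\le e^2$.
- Since $\tau_a\le t$, we have $\mathbb E_\omega\mathbb E_0Y_a^2\le\mathbb E_\omega(1+C|\omega|/t)^t\le e^{C\sqrt d}=T^{o(1)}$.

Apply Jensen's inequality, the bound $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and (6). They give
$$\log\rho\ge-e^2\pi\Big(1+\frac{CN}{td}\Big)-K\pi^2T^{o(1)}\ge-\frac{CC_0N}{Td^{3/2}}-o(1).$$
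For small $c$, we get $\rho\ge0.95$. The algorithm thus outputs a good arm with average probability at most $0.05$. On some typical instance this probability is at most $0.1$. ∎

### A.4 Necessity of the Hypotheses

Let one arm be Bernoulli$(1/2)$ and the other be identically zero. An oracle with constant budget never errs. An algorithm limited to $N$ pulls errs with probability at least $2^{-N-1}$. So Theorem 2 fails for $\varepsilon=0$.

Next, let $P_2$ be uniform on $n$ independent uniform points of $(0,1)$, and let $P_1$ be its translate by $1/n$. These laws are stochastically ordered and almost surely have disjoint supports, so an oracle needs one pull. Consider an algorithm with $N$ pulls. Except with probability $N^2/n$, no underlying point is used twice. Its rewards can thus be coupled with independent draws from two uniform laws at total variation distance $1/n$. Its average success probability is at most $1/2+(N^2+N)/n$, and $n$ is arbitrary.

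## B Proof of Upper Bounds

### B.1 Proof of Lemma 9

Let $W_r$ denote the probability of winning a match in round $r$. By Lemma 7, the worse arm wins a single game with probability at most $x=1/(8\cdot2^rh^2)$. It wins a majority with probability at most $(4x)^\ell$. Thus
$$W_r(b,a)\le\min\big\{\tfrac12,\ (2^{r+1}h^2(a,b))^{-\ell}\big\}\qquad(a\le b).\tag{7}$$

The two entrants of a match are independent. With $w_r(a)=\sum_bq_r(b)W_r(a,b)$, we have
$$q_{r+1}(a)=2q_r(a)w_r(a),\qquad q_{r+1}[m]=q_r[m]+\sum_{a\le m<b}q_r(a)q_r(b)\big(2W_r(a,b)-1\big).\tag{8}$$
By (1) and induction, $q_r(a)$ is nonincreasing in $a$, and $q_r[m]$ is nondecreasing in $r$.

Let $z(a)$ be the last arm $b\ge a$ with $h^2(a,b)\le2^{-R_0}$. Let $j$ be the first arm with $q_{R_1}[z(j)]\ge1/8$.

**Proof of part 1.** Fix $a<j$. For $r<R_0$, put
$$u_r=q_r[a-1]<\tfrac18,\qquad E_r=\sum_{b\ge a}W_r(b,a),\qquad \xi_r=\sum_{b\ge a}q_r(b)W_r(b,a).$$
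Then $\xi_r\le\min\{1/2,\ q_r(a)E_r\}$ and $1-w_r(a)\le u_r+\xi_r$. In particular, $w_r(a)\ge3/8$.

If $\xi_r\ge u_r$, then $1-w_r(a)\le2q_r(a)E_r$. If $\xi_r<u_r$, then $w_r(a')\ge w_r(a)\ge3/4$ for all $a'<a$, so $u_{r+1}\ge\frac32u_r$. In both cases,
$$1-w_r(a)\le2q_r(a)E_r+4(u_{r+1}-u_r).$$

Let $v_r=2^r/q_r(a)$, so that $v_0=K$. Using $1/w\le1+3(1-w)$ for $w\in[3/8,1]$, we get
$$v_{r+1}=v_r/w_r(a)\le v_r\big(1+12(u_{r+1}-u_r)\big)+6\cdot2^rE_r.$$
Since $\ell\ge2$, inequality (7) gives $\sum_{r<R_0}2^rW_r(b,a)\le4\min\{2^{R_0},h^{-2}(a,b)\}$. Each of these minima is at least $1/2$. Hence
$$v_{R_0}\le e^{3/2}(2+24)\sum_{b=1}^K\min\{2^{R_0},h^{-2}(a,b)\}\le117\,\frac{2^{R_0}}T\,\mathcal H(a).$$
By Lemma 4, $q_{R_0}(a)\ge p(a)/(117\cdot74)$.

For $R_0\le r<R_1$, the opponent lies beyond $z(a)$ with probability at least $7/8$. Such an opponent wins with probability at most $2^{-\ell}\le2^{-8}$. So each of these $20$ rounds multiplies $q_r(a)$ by at least $1.7$, and $q_{R_1}(a)\ge2p(a)$. Summing over $a\le m$ proves part 1.

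**Proof of part 2.** Put $\rho(b)=h(j,b)$ for $b\ge j$, and $\rho(b)=0$ for $b<j$. By Lemma 11, $\rho$ is nondecreasing, and $\rho(b')\le\rho(b)+h(b,b')$ for $b<b'$. Let $j'$ be the last arm with $\rho(j')\le2\cdot2^{-R_0/2}$.

A finalist emerges from at least $6\ell$ independent entrants with law $q_{R_1}$. Except with probability $(7/8)^{6\ell}\le2^{-\ell}$, one of them has index at most $z(j)$. Follow the matches from the first such entrant's position up the bracket.

By (7), in round $r$ the value of $\rho$ along this path increases by more than $2^{-r/2}$ with probability at most $2^{-\ell}$. Moreover, $\sum_{r\ge R_1}2^{-r/2}\le2^{-R_0/2}$. Therefore
$$1-q_R[j']\le(1+R-R_1)2^{-\ell}\le2^{-\ell/2}\le\varepsilon/8.\qquad∎$$

### B.2 Proof of Theorem 2

Round $r$ has $2^{R-r}$ matches, and $n_r\le C2^r\sqrt{r+1}$. These rounds use at most $C\ell\,2^RR^{3/2}$ pulls, where $2^R\le C\ell T$. The final uses $O(T\log(2T))$ pulls. This proves the bound on the budget.

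Write $q=q_R$, and let $\kappa(a,b)=2W(a,b)-1$ be the advantage in the final. Identity (8) also holds for the final, so $q^*[m]\ge q[m]$. Lemma 9 therefore covers $m<j$ and $m\ge j'$.

Suppose that $j\le m<j'$. Put
$$G=\{j,\dots,m\},\quad B=\{m+1,\dots,j'\},\quad I=G\cup B,\quad g=\frac{|G|}{|I|},\quad D=\frac1{|I|^2}\sum_{G\times B}\kappa(a,b).$$
Note that $D\le g(1-g)$.

**The oracle.** By Lemmas 9 and 11, all pairs in $I$ have $Th^2\le4/A$. We claim that each pair in $G\times B$ is $CA^{-1/2}\kappa(a,b)$-close. Let $n$, $L$ and $y$ refer to the final game.

- If $y\ge\sqrt L$, then $\kappa(a,b)\ge c$ by Lemma 8. Take $P'=P_a$ and $Q'=P_b$.
- If $y<\sqrt L$, then $y\le C\sqrt L\,\kappa(a,b)$ by Lemma 8. Take $P',Q'$ from Lemma 6, and use $n\ge ATL$.

This proves the claim. Fix $A$ so large that Lemma 5 applies with an error term of at most $D/16$. With $u_0=p[j-1]$, we obtain
$$p[m]\le g+(1-g)u_0+D/16.\tag{9}$$

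**The tournament.** Put $u=q[j-1]\ge2u_0$ and $s=q(I)\ge1-u-\varepsilon/8$. Let $\theta=q(G)-gs$, which is nonnegative because $q$ is nonincreasing. Let $X=\sum_{G\times B}q(a)q(b)\kappa(a,b)$. By (8),
$$q^*[m]\ge u+gs+\theta+X\ge(1-\varepsilon)g+(1-g)u_0+\Big(\tfrac12(1-g)u+\theta+X\Big).$$
In view of (9), it remains to show that the last bracket is at least $D/16$. If $u\ge1/4$, its first term suffices.

Otherwise $s\ge1/2$. Let $B'=\{b\in B:q(b)<s/(2|I|)\}$ and $\beta=|B'|/|I|$. The set $G$ is an initial segment of $I\setminus B'$, so
$$q(G)\ge gs\,\frac{1-\beta/2}{1-\beta}\ge gs(1+\beta/2).$$
Thus $\theta\ge g\beta/4$. Pairs with $b\in B'$ contribute at most $g\beta\le4\theta$ to $D$. The other pairs have $q(a)q(b)\ge1/(16|I|^2)$, so they contribute at most $16X$. Hence $\theta+X\ge D/16$. ∎

### B.3 Proof of Theorem 3

For an arm with reward $X$, put $Y=X-\mu_0$, $\Delta=|\mathbb EY|$ and $v=\mathbb EY^2$. Let $V=(v+\Delta)/\Delta^2\ge1$, with $V=\infty$ if $\Delta=0$.

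We verify arms with a betting test, as in Waudby-Smith and Ramdas (2024). An arm passes $\mathrm{Test}^\pm(n,\gamma)$ if $n$ fresh pulls give
$$\max_{1\le i\le n}\ \prod_{s=1}^n(1\pm2^{-i}Y_s)\ge n/\gamma.$$

**Lemma 10.** Let $\gamma\le1/3$.

1. If $\pm\mathbb EY\le0$, the arm passes $\mathrm{Test}^\pm$ with probability at most $\gamma$.
2. If $\pm\mathbb EY>0$ and $n\ge CV\log(n/\gamma)$, it passes with probability at least $0.95$.
3. There is a law $P'$ on $[0,1]$, with mean strictly on the other side of $\mu_0$, such that $\mathrm{KL}(P\|P')\le C_{\mu_0}/V$. If $\Delta=0$, the mean can be moved to either side with arbitrarily small divergence.

*Proof.* By symmetry, consider the sign $+$. Part 1 follows from Markov's inequality and a union bound.

For part 2, choose $\theta=2^{-i}$ between $1/4$ and $1/2$ times $\Delta/(v+\Delta)$. Then $\theta\ge1/(4V)$, so $i\le n$. The variable $\log(1+\theta Y)$ has mean at least $\theta\Delta-\theta^2v\ge1/(8V)$, and second moment at most $4\theta^2v\le1/V$. Apply Chebyshev's inequality.

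For part 3, let $\mu>\mu_0$ be the mean and $\sigma^2$ the variance. If $\sigma^2\ge4\Delta$, reweight $P$ by $1-2\Delta(x-\mu)/\sigma^2$. The divergence is at most $4\Delta^2/\sigma^2\le6/V$. Otherwise $V\le6/\Delta$. Then mix $P$, with weight $\mu_0/(\mu_0+2\Delta)$, and a point mass at zero. The divergence is at most $2\Delta/\mu_0$. If $\Delta=0$, mix in an arbitrarily small point mass at an endpoint. ∎

We also use the standard change of measure inequality (Kaufmann et al., 2016, Lemma 1). If $\mathbb E_\nu\tau<\infty$ and $E$ is an event about the output, then
$$\mathbb P_\nu(E)\log\frac1{\mathbb P_{\nu'}(E)}\le\log2+\sum_a\mathbb E_\nu N_a\,\mathrm{KL}(P_a\|P'_a).\tag{10}$$

**The algorithm.** Put $t_s=s2^s$ and $\gamma_s=\delta2^{-s}/3$ for $s\ge1$. Interleave three processes pull by pull, and return the first answer.

1. In stage $s$, run Algorithm 1 with $T=2^s$ and $\varepsilon=0.01$. Output its winner if that arm passes $\mathrm{Test}^+(t_s,\gamma_s)$.
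2. Take the arms in turn. Apply $\mathrm{Test}^-(t_s,\gamma_s)$ for $s=1,2,\dots$ until the current arm passes. Output None once all have passed.
3. In stage $s$, apply $\mathrm{Test}^+(t_s,\gamma_s/K)$ to every arm. Output any arm that passes.

Each process errs with probability at most $\delta/3$. For the second, this holds because a fixed qualified arm would have to pass. The second process stops almost surely on negative instances, and the third does so on positive instances. Hence the algorithm is $\delta$-PAC.

Note that $\log(t_s/\gamma_s)\le Cs\log(1/\delta)$. In the first two processes, part 2 of Lemma 10 therefore applies once $2^s\ge CV\log(1/\delta)$.

**Proof of (a), positive instances.** Take a $\delta$-PAC algorithm with $\mathbb E\tau\le2T^*$. Call a qualified arm *weak* if $V\log(1/\delta)>C'T^*$, and *strong* otherwise. Move all weak arms below the threshold using Lemma 10. By (10), if $C'$ is large in terms of $\mu_0$, the algorithm outputs a weak arm with probability at most $0.05$.

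It thus outputs a strong arm with probability at least $0.94$. Let $m$ be the last strong arm. Replacing None by an arbitrary arm gives an oracle with budget $2T^*$ and $p[m]\ge0.94$.

$\mathrm{Test}^+$ is monotone in the rewards, so every arm in $[m]$ is at least as likely to pass as arm $m$. By Theorem 2, each stage with $2^s\ge C_{\mu_0}T^*$ ends the first process with probability at least $0.94\cdot0.99\cdot0.95>0.88$. Stage $s$ costs at most $C2^ss^{3/2}$ pulls. Summing the resulting geometric series proves the bound.

**Proof of (a), negative instances.** Put $U_a=V_a\log(1/\delta)$. Moving one arm at a time above the threshold, (10) gives $T^*\ge c_{\mu_0}\sum_aU_a$. The second process spends at most $CU_a\log U_a$ pulls on arm $a$ in expectation, which proves the bound.

**Proof of (b).** Use the typical instances of Appendix A.3. For $i\in\omega$, the nondecreasing density $f_\omega$ jumps by at least $c2^{i/2}/\sqrt t$ at $1-2^{-i}$. The mean of $P_\omega$ therefore exceeds $1/2$ by at least $c2^{-i/2}/\sqrt t\ge cT^{-0.2}$. Multiply all rewards by $1-1/T$. Then exactly the good arms are qualified, and they have $V\le CT^{0.4}$.

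In the first process, replace Algorithm 1 by the oracle of Appendix A.3, and begin at stage $\lceil\frac12\log_2T\rceil$. The algorithm remains $\delta$-PAC. For large $T$, each stage ends it with probability at least $0.85$, so $T^*\le CT$.

Let $N=cT\log^{3/2}T$, as in Theorem 1. Suppose that a $\delta$-PAC algorithm had $\mathbb E\tau\le N/2$ on all these instances. Truncated at $N$ pulls, it would output a good arm with probability at least $1/2-\delta$ on each of them. This contradicts Appendix A.3. ∎

## C Technical Lemmas

**Lemma 11.** In an ordered instance, $h(a,c)\ge\max\{h(a,b),h(b,c)\}$ for $a<b<c$.

*Proof.* Put $s_a=\sqrt{f_a}$ and $\alpha_{ab}=\int s_as_b=1-h^2(a,b)/2$. Then
$$\alpha_{ab}\alpha_{bc}-\alpha_{ac}=\frac12\iint\big(s_a(x)s_b(y)-s_a(y)s_b(x)\big)\big(s_b(x)s_c(y)-s_b(y)s_c(x)\big).$$
Both factors have the sign of $x-y$. Hence $\alpha_{ac}\le\alpha_{ab}\alpha_{bc}\le\min\{\alpha_{ab},\alpha_{bc}\}$. ∎

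For the remaining proofs, replace each tagged reward by its quantile $u\in(0,1)$ under $(P_a+P_b)/2$. This preserves ranks. The two arms then have densities $1+\phi$ and $1-\phi$, where $\phi$ is nondecreasing, $|\phi|\le1$ and $\int\phi=0$. We have
$$\int\phi^2\le h^2(a,b)\le2\int\phi^2.$$
In a game, the $2n$ values are independent and uniform. Given the values, each value $u$ belongs to $a$ independently with probability $(1+\phi(u))/2$.

We use the Efron–Stein inequality $\mathrm{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ resamples the $i$-th independent input. We also use the following bound, valid for any real $a_k$:
$$\sum_{i=1}^n\Big(\sum_{k\ge i}\frac{a_k}{\sqrt k}\Big)^2=\sum_{k,k'}a_ka_{k'}\frac{\min\{k,k'\}}{\sqrt{kk'}}\le6\sum_ka_k^2.\tag{11}$$

**Proof of Lemma 6.** The function $\Psi(u)=\int_u^1\phi$ is concave and vanishes at $0$ and $1$. Put $x_k=k/(4n)$ and $\psi_k=\Psi(x_k)+\Psi(1-x_k)$.

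Let $1-\xi$ be the $(k+1)$-th largest value. The expected number of rewards of $a$ among the $k$ largest is $\frac k2\big(1+\mathbb E[\Psi(1-\xi)/\xi]\big)$. By concavity,
$$\frac{\Psi(1-\xi)}{\xi}\ge\Psi(1-x_k)\,\frac{1-\xi}{\xi+x_k}.$$
The right side is convex in $\xi$, and $\mathbb E\xi=\frac{k+1}{2n+1}\le\min\{\frac23,\frac kn\}$. Jensen's inequality, with the same argument at the lower end, gives
$$\mathbb EZ_k\ge\frac{2n}{15\sqrt k}\,\psi_k\ge0.\tag{12}$$

Let $g$ equal $\phi$, except that on each of $(0,x_1)$ and $(1-x_1,1)$ it equals the average of $\phi$ there. For $u\le1-x_k$ we have $g(u)\le\Psi(1-x_k)/x_k$. On the top interval, $g=\Psi(1-x_1)/x_1$. Splitting $(0,1)$ at the points $1-x_k$ yields
$$\int g_+^2\le4\sum_k\Psi(1-x_k)^2/x_k.$$
The negative part is symmetric. By (12), $\int g^2\le4\sum_k\psi_k^2/x_k\le900y^2/n$.

On the top interval, $\phi\ge-\Psi(1-x_1)/(1-x_1)$. The integral of $(g-\phi)_+$ there is thus at most $\frac43\Psi(1-x_1)$. Since $g-\phi$ integrates to zero on each end interval, symmetry and (12) give
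$$\tfrac12\int|g-\phi|\le\tfrac43\psi_1\le10y/n.$$
Take for $P',Q'$ the laws with densities $1\pm g$, mapped back to rewards. The last assertion follows from the triangle inequality and $h^2\le2\,\mathrm{TV}$. ∎

**Proof of Lemma 7.** Let $F=\sum_kZ_k|Z_k|$. Couple each reward of $a$ with a reward of law $P_b$ that is no larger. This gives symmetric variables $Z_k^0\le Z_k$. For $z\ge z'$ we have $z|z|-z'|z'|\ge(z-z')^2/2$. Jensen's inequality then gives $\mathbb EF\ge y^2/2$.

To bound the variance, resample one pull, including its owner. Let $i\in[n]$ be its rank counted from the nearer end of the sample, and let $i'$ be its rank after resampling. Then $Z_k$ changes by at most $2/\sqrt k$, and it is unchanged if $k<\min\{i,i'\}$.

By exchangeability, in the Efron–Stein inequality we may restrict to $i\le i'$ and drop the factor $1/2$. Each rank belongs to exactly two pulls. This first gives $\mathrm{Var}Z_k\le8$. Next, $Z_k|Z_k|$ changes by at most $a_k/\sqrt k$, where $a_k=4(|Z_k|+1)$. By (11),
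$$\mathrm{Var}F\le12\sum_k\mathbb Ea_k^2\le C(L+y^2).$$

Chebyshev's inequality yields
$$\mathbb P(F\le0)\le\min\{1,\ C(L+y^2)/y^4\}\le C\sqrt L/y^2.$$
If $nh^2(a,b)\ge1$, Lemma 6 gives $y^2\ge cnh^2(a,b)$, and the claim follows. Otherwise the claim is trivial. ∎

**Proof of Lemma 8.** Put $\sigma=\sqrt{6L}$ and condition on the $2n$ values. For $i\le n$, let $D_i$ be the indicator that $a$ owns the $i$-th largest value, minus the indicator that it owns the $i$-th smallest. The $D_i$ are independent. Their means $d_i$ are nonnegative because $\phi$ is nondecreasing.

We have $S:=\sum_kZ_k=\sum_ic_iD_i$, where $c_i=\sum_{k\ge i}k^{-1/2}\le4$. By (11), $\sum_ic_i^2\le\sigma^2$. Put $J=\sum_ic_id_i$.

For $\theta\in[0,1]$, let $w(\theta)$ be the winning probability when each $D_i$ has mean $\theta d_i$ and an unchanged probability of being zero. Then $w(0)=1/2$. With $S_i=S-c_iD_i$, and with $\Phi$ the normal distribution function,
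$$w'(\theta)=\sum_i\frac{d_i}2\,\mathbb E\Big[\Phi\Big(\frac{S_i+c_i}\sigma\Big)-\Phi\Big(\frac{S_i-c_i}\sigma\Big)\Big]\ge0.$$
While $\theta J\le\sigma$, Chebyshev's inequality gives $\mathbb P(|S_i|\le3\sigma)\ge3/4$. Since $c_i\le\sigma$, this implies $w'(\theta)\ge cJ/\sigma$. Hence
$$w(1)-\tfrac12\ge c\min\{1,J/\sigma\}.$$

It remains to average over the values. We have $\mathbb EJ=\sum_k\mathbb EZ_k\ge y$. Also, $J$ is a linear combination of the order statistics of $2n$ independent copies of $\phi(u)$, with coefficients at most $2$ in absolute value. It is therefore $2$-Lipschitz in each copy. By Efron–Stein and Lemma 6,
$$\mathrm{Var}J\le8n\int\phi^2\le C(y^2+y).$$
Thus $\mathbb EJ^2\le C\,\mathbb EJ\,(1+\mathbb EJ)$. We may assume $y>0$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\min\Big\{1,\frac J\sigma\Big\}\ge\mathbb E\frac{J}{\sigma+J}\ge\frac{(\mathbb EJ)^2}{\sigma\,\mathbb EJ+\mathbb EJ^2}\ge c\min\Big\{1,\frac y{\sqrt L}\Big\}.\qquad∎$$
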